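# A short analysis of adaptive scale-invariant online algorithms for linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online prediction with linear models when no bound on the features or on the comparator is known. Kempka, Kotłowski and Warmuth (2019) proved that their algorithms ScInOL₁ and ScInOL₂ match, up to logarithmic factors, the regret of gradient descent with the best learning rate for each coordinate. Each of their proofs depends on an inequality that is verified separately in three regions. We prove both theorems without case analysis. For ScInOL₁, the shrinkage caused by normalizing the gradient sum and the Taylor remainder of the potential can both be measured against the potential at the end of the step. There they cancel, up to a small overhead. The proofs are self-contained and leave the algorithms unchanged. They recover both bounds with their constants and halve the additive term in the first.

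## 1 Introduction

In online learning with linear models, a learner repeatedly sees an instance $\boldsymbol x_t\in\mathbb R^d$, predicts $\boldsymbol x_t^\top\boldsymbol w_t$, and pays a convex loss. Its regret is its excess loss over a fixed weight vector $\boldsymbol u$. Gradient descent with one learning rate per coordinate has regret at most $\sum_i|u_i|S_{T,i}$, where $S_{T,i}^2$ is the sum of squared gradients in coordinate $i$, provided that the rates are tuned in hindsight.

Kempka et al. (2019) attain this bound, up to logarithmic factors, without tuning. Their main result, Theorem 3.1, concerns ScInOL₁ and involves no ratios between feature values. Their Theorem 3.2 concerns the more aggressive ScInOL₂ and has one such ratio inside the logarithm.

The difficulty of Theorem 3.1 lies in their Lemma C.2 (we use the arXiv numbering). This is an inequality in two variables $v,q$, involving the exponential of $|v-q|/(2\sqrt{1+q^2})$. After a reduction by symmetry, it is proved by separate computations for $q\ge v$, for $q\le v\le3$, and for $v>3$. Theorem 3.2 needs a second three-case inequality, their Lemma D.2.

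**Our contribution.** We replace each case analysis by one application of Taylor's theorem. For ScInOL₁, we show that all the work is done by two properties of the potential $\psi(y)=e^{|y|/2}-|y|/2-1$:

$$\psi(\lambda y)\le\lambda^2\psi(y)\qquad\text{for }0\le\lambda\le1,\tag{P1}$$

$$\psi''(\xi)\le1+\psi(y)\qquad\text{for }|\xi-y|\le1.\tag{P2}$$

Each takes one line to check, and together they give a sharper form of Lemma C.2. For ScInOL₂, we use the fact that the Huber function has a 1-Lipschitz derivative. Both proofs run on the same scalar recursion, which also absorbs the growth of the feature range.

**Related work.** The algorithms, the potentials and the plan of telescoping them are due to Kempka et al. (2019), who build on Ross et al. (2013) and Kotłowski (2017). The last step of each proof is the regret–reward duality of Streeter and McMahan (2012) and McMahan and Orabona (2014), which we carry out with a tangent line. We know of no earlier proof of the two theorems other than the original one.

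The general idea that a growing normalizer pays for a second-order term is not ours. Orabona (2013) analyzes an exponential potential through its local smoothness. Closest to our argument is the work of Cutkosky and Boahen (2017), whose FreeRex uses the same form of potential with a different normalizer. They require the product of the regularizer and its curvature to be large far from the origin, a primal relative of (P2).

Jacobsen and Cutkosky (2022) combine a mirror descent decomposition, a stability lemma with a condition on third derivatives, and a lower bound on the growth of the regularizer. They and Mhammedi and Koolen (2020) obtain better logarithmic factors. Those results concern other algorithms, so they do not give the theorems proved here.

Property (P1) is the monotonicity of $(e^s-s-1)/s^2$, familiar from Bennett's inequality. Kempka et al. use this monotonicity to estimate remainders of the exponential series. We apply it to the normalization instead, and pair it with (P2). The treatment of ScInOL₂ follows the usual pattern of coin betting (Orabona and Pál, 2016; Cutkosky and Orabona, 2018). Martínez-Rubio and Orabona (2026) give a Huber-type wealth bound for a related betting rule.

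## 2 Problem Setting

In trial $t=1,\dots,T$, the learner observes $\boldsymbol x_t$, chooses $\boldsymbol w_t$, and incurs the loss $\ell_t(\boldsymbol x_t^\top\boldsymbol w_t)$. Each $\ell_t$ is convex and 1-Lipschitz. Let $g_t\in[-1,1]$ be a subderivative of $\ell_t$ at the prediction. By convexity,

$$R_T(\boldsymbol u):=\sum_{t=1}^T\big(\ell_t(\boldsymbol x_t^\top\boldsymbol w_t)-\ell_t(\boldsymbol x_t^\top\boldsymbol u)\big)\le\sum_{i=1}^d\sum_{t=1}^Tg_tx_{t,i}(w_{t,i}-u_i).\tag{1}$$

We bound each inner sum for arbitrary $g_t\in[-1,1]$. We therefore fix a coordinate and **omit the index $i$**, except in the theorem statements. Put

$$G_t=-\sum_{j\le t}g_jx_j,\qquad S_t^2=\sum_{j\le t}(g_jx_j)^2,\qquad M_t=\max_{j\le t}|x_j|,\qquad \hat S_T=\sqrt{S_T^2+M_T^2}.$$

Let $\tau$ be the first trial with $x_\tau\ne0$. Earlier trials contribute nothing to (1), and neither does a coordinate that is always zero. The inner sum in (1) equals

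$$\tilde R(u)=\sum_{t=\tau}^Tg_tx_tw_t+G_Tu.\tag{2}$$

## 3 Scale-invariant algorithms

**Motivation.** Both algorithms are driven by a normalized gradient sum $\theta_t$, so we first record how it moves. For $t\ge\tau$, define

$$a_t=\sqrt{S_{t-1}^2+M_t^2},\qquad\theta_t=\frac{G_{t-1}}{a_t},\qquad q_t=\frac{g_tx_t}{a_t},\qquad\lambda_t=\frac{a_t}{a_{t+1}}.$$

For the analysis, set $x_{T+1}=0$. The boundary values are then

$$a_\tau=|x_\tau|,\qquad\theta_\tau=0,\qquad a_{T+1}=\hat S_T,\qquad\theta_{T+1}=G_T/\hat S_T.$$

Since $|g_tx_t|\le M_t\le a_t$ and $a_{t+1}^2\ge a_t^2+(g_tx_t)^2$, we have, for $\tau\le t\le T$,

$$\theta_{t+1}=\lambda_t(\theta_t-q_t),\qquad|q_t|\le1,\qquad\lambda_t^2\le\frac1{1+q_t^2}\le1-\frac{q_t^2}2.\tag{3}$$

A trial thus consists of a step of length at most one, followed by a shrinkage towards zero.

**Algorithms.** Define

$$\psi(y)=e^{|y|/2}-\frac{|y|}2-1,\qquad h(y)=\begin{cases}y^2/2,&|y|\le1,\\ |y|-1/2,&|y|>1.\end{cases}$$

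Their derivatives are $\psi'(y)=\frac12\operatorname{sgn}(y)(e^{|y|/2}-1)$ and $h'(y)=\operatorname{sgn}(y)\min\{|y|,1\}$. The algorithms of Kempka et al. take a parameter $\epsilon>0$ and play $w_t=0$ before trial $\tau$. Starting from $\beta_{\tau-1}=\eta_{\tau-1}=\epsilon$, they continue as follows:

$$\text{ScInOL}_1:\qquad\beta_t=\min\Big\{\beta_{t-1},\frac{\epsilon a_t^2}{t\,x_t^2}\Big\},\qquad w_t=\frac{\beta_t\,\psi'(\theta_t)}{a_t};$$

$$\text{ScInOL}_2:\qquad w_t=\frac{\eta_{t-1}\,h'(\theta_t)}{2a_t},\qquad\eta_t=\eta_{t-1}-g_tx_tw_t.$$

As in their Appendix C, $\beta_t=\beta_{t-1}$ whenever $x_t=0$.

**ScInOL₁.** We compare both parts of a trial with the potential at $y=\theta_t-q_t$, the point reached after the step and before the shrinkage. By (P2), the Taylor remainder of the step is at most $\frac12q_t^2(1+\psi(y))$. By (P1) and (3), the shrinkage lowers the potential by at least $\frac12q_t^2\psi(y)$.

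The terms in $\psi(y)$ cancel, whatever the sign or size of $\theta_t$. Only $\frac12q_t^2$ is left, and the factor $\beta_t$ turns these overheads into a harmonic sum. This leads to:

**Theorem 3.1.** *For every data sequence and every $\boldsymbol u\in\mathbb R^d$, ScInOL₁ satisfies*

$$R_T(\boldsymbol u)\le\sum_{i=1}^d\left(2|u_i|\hat S_{T,i}\ln\Big(1+\frac{2|u_i|\hat S_{T,i}T}{\epsilon}\Big)+\frac\epsilon2(1+\ln T)\right).$$

The original statement has $\epsilon(1+\ln T)$ as its last term. Appendix A contains the complete proof.

**ScInOL₂.** Here the wealth $\eta_t$ is multiplied by $1-\frac12q_th'(\theta_t)$ in each trial. Smoothness of $h$ shows that this factor is at least $\lambda_t^2e^{(h(\theta_{t+1})-h(\theta_t))/2}$. The product of these lower bounds telescopes, which leads to:

**Theorem 3.2.** *For every data sequence and every $\boldsymbol u\in\mathbb R^d$, ScInOL₂ satisfies*

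$$R_T(\boldsymbol u)\le d\epsilon+\sum_{i=1}^d2|u_i|\hat S_{T,i}\left(\ln\frac{3|u_i|\hat S_{T,i}^3}{\epsilon\,x_{\tau_i,i}^2}-1\right),$$

*where a summand with $|u_i|\hat S_{T,i}=0$ is read as zero.*

This is the original bound. It is proved in Appendix B.

*Remark.* Both proofs use nothing about $g_t$ beyond $|g_t|\le1$. Applying them to each pair of a feature and an output also gives the multivariate bounds in Appendix G of Kempka et al.

## 4 Conclusions and future work

The guarantee of ScInOL₁ follows from the recursion (3) and the properties (P1) and (P2). The argument therefore transfers to other potentials. Kempka et al. ask how their updates relate to EGU$^\pm$ (Kivinen and Warmuth, 1997), and the remark ending Appendix A shows that weights of EGU$^\pm$ form obey the same bound. It would be interesting to find an equally short argument for the potentials that achieve the optimal square root of the logarithm.

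## A Proof of Theorem 3.1

**Lemma A.1.** *For $\tau\le t\le T$,*

$$\psi(\theta_{t+1})\le\psi(\theta_t)-q_t\psi'(\theta_t)+\tfrac12q_t^2.$$

*Proof.* Property (P1) holds term by term in the series $\psi(y)=\sum_{k\ge2}|y/2|^k/k!$, which also shows that $\psi\ge0$. The function $\psi$ is twice continuously differentiable, including at zero. Property (P2) follows from $\sqrt e\le2$ and $2s\le e^s$: for $|\xi-y|\le1$,

$$\psi''(\xi)=\tfrac14e^{|\xi|/2}\le\tfrac12e^{|y|/2}\le e^{|y|/2}-\tfrac{|y|}2=1+\psi(y).$$

Now let $y=\theta_t-q_t$. By (3) and (P1),

$$\psi(\theta_{t+1})\le\psi(y)-\tfrac12q_t^2\,\psi(y).$$

By Taylor's theorem, $|q_t|\le1$ and (P2),

$$\psi(y)\le\psi(\theta_t)-q_t\psi'(\theta_t)+\tfrac12q_t^2\big(1+\psi(y)\big).$$

Add the two inequalities. ∎

*Proof of Theorem 3.1.* By definition, $\beta_t$ is nonincreasing and $\beta_tq_t^2\le\epsilon/t$. Also $\beta_{T+1}=\beta_T\ge\epsilon/T$, because $a_t\ge|x_t|$ makes every entry of the running minimum at least $\epsilon/T$. Lemma A.1 and $\psi\ge0$ give

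$$g_tx_tw_t=\beta_tq_t\psi'(\theta_t)\le\beta_t\psi(\theta_t)-\beta_{t+1}\psi(\theta_{t+1})+\frac\epsilon{2t}.$$

Summing over $t$, and using (2) and $\psi(\theta_\tau)=0$, we get

$$\tilde R(u)\le G_Tu-\frac\epsilon T\,\psi(\theta_{T+1})+\frac\epsilon2(1+\ln T).\tag{4}$$

Put $U=2|u|\hat S_T$ and $s=|\theta_{T+1}|/2$, so that $G_Tu\le Us$. The convex function $r\mapsto\frac\epsilon T(e^r-r-1)$ is nonnegative and has slope $U$ at $r_0=\ln(1+UT/\epsilon)$. Its tangent at $r_0$ therefore gives $\frac\epsilon T\psi(\theta_{T+1})\ge U(s-r_0)$. Hence

$$\tilde R(u)\le U\ln\Big(1+\frac{UT}\epsilon\Big)+\frac\epsilon2(1+\ln T).$$

Summing over the coordinates in (1) proves the theorem. ∎

*Remark (not needed above).* The function $\varphi(y)=e^{y/2}+e^{-y/2}-2$ satisfies (P1) by its series. It satisfies (P2) because $\varphi''(\xi)\le\frac{\sqrt e}4(\varphi(y)+2)$ for $|\xi-y|\le1$. So the weights

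$$w_t=\frac{\beta_t\varphi'(\theta_t)}{a_t}=\frac{\beta_t}{2a_t}\big(e^{\theta_t/2}-e^{-\theta_t/2}\big),$$

which have the EGU$^\pm$ form, satisfy (4) with $\varphi$ in place of $\psi$. Since $e^{-s}\ge1-s$ gives $\varphi\ge\psi$, they also obey the bound of Theorem 3.1.

## B Proof of Theorem 3.2

**Lemma B.1.** *For $\tau\le t\le T$,*

$$1-\tfrac12q_th'(\theta_t)\ge\lambda_t^2\,e^{(h(\theta_{t+1})-h(\theta_t))/2}.$$

*Proof.* Let $p=\frac12q_th'(\theta_t)$, so that $|p|\le|q_t|/2\le1/2$. Since $h(y)$ increases with $|y|$ and $h'$ is 1-Lipschitz, (3) gives

$$h(\theta_{t+1})\le h(\theta_t-q_t)\le h(\theta_t)-2p+\tfrac12q_t^2.$$

Also $\lambda_t^2\le e^{-q_t^2/2}$ by (3). The right-hand side of the lemma is therefore at most

$$e^{-p-q_t^2/4}\le e^{-p-p^2}\le1-p.$$

The last step is standard (Cesa-Bianchi and Lugosi, 2006, Lemma 2.4). It holds because $-\ln(1-p)-p\le\frac12\sum_{k\ge2}|p|^k\le p^2$ for $|p|\le1/2$. ∎

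*Proof of Theorem 3.2.* Again let $U=2|u|\hat S_T$ and $s=|\theta_{T+1}|/2$. We have $\eta_t=\eta_{t-1}\big(1-\frac12q_th'(\theta_t)\big)$ and $\prod_{t=\tau}^T\lambda_t=|x_\tau|/\hat S_T$. Multiplying the inequalities of Lemma B.1, and using $h(\theta_\tau)=0$ and $h(y)\ge|y|-\frac12$, gives

$$\eta_T\ge\frac{\epsilon x_\tau^2}{\hat S_T^2}\,e^{h(\theta_{T+1})/2}\ge c\,e^s,\qquad\text{where }c=\frac{\epsilon x_\tau^2}{e^{1/4}\hat S_T^2}.$$

By (2),

$$\tilde R(u)=\epsilon-\eta_T+G_Tu\le\epsilon+Us-ce^s.$$

This is at most $\epsilon$ if $U=0$. For $U>0$, the tangent to $r\mapsto ce^r$ at $r_0=\ln(U/c)$ gives $ce^s\ge U(1+s-r_0)$. Hence

$$\tilde R(u)\le\epsilon+U(r_0-1)=\epsilon+2|u|\hat S_T\left(\ln\frac{2e^{1/4}|u|\hat S_T^3}{\epsilon x_\tau^2}-1\right).$$

Since $2e^{1/4}\le3$, summing over the coordinates in (1) proves the theorem. ∎
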